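# From Perceived Information to Key Recovery

Claude

*Autonomous unpublished manuscript*

### Trace Bounds for Mixing Selection Functions, with Application to AES

**Abstract.** Ito, Ueno, and Homma proposed the effective perceived information (EPI) to predict, from the validation loss, how many traces a side-channel attack needs. The known inequalities of this kind say only how many traces are necessary. We determine when a comparable number is also sufficient, in the standard model where a trace depends on the key and the data only through one intermediate value. A bound of O(1/EPI) traces, with post-processing of the model allowed, holds for all leakages and all models if and only if the selection function has a spectral gap. The first-round AES S-box has no gap. The last-round register transition and the MixColumns output have a gap of at least 7/8.

On the transition target, for every leakage with mutual information I, a success rate (SR) of 90% needs at least 6.7/I traces and is reached with 73/I. Every model with positive EPI reaches it with 381/EPI traces after a least-squares conversion. For the unconverted attack, the conjectured SR–EPI inequality is false in general. We prove it on both targets in the high-noise limit, for SR above 1/2 and under a moment condition on the logits. In that limit, a model whose last layer is optimal needs between 9.3/EPI and 18.7/EPI traces on the transition target. Finally, when the target is the XOR of a growing number of S-box outputs, the key length divided by EPI is the exact threshold for such models at any fixed noise level.

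**Keywords:** Side-channel analysis · Deep learning · Perceived information · Success rate · Selection function

## 1 Introduction

### 1.1 Background

**Information and the number of traces.** Evaluators commonly estimate the cost of a side-channel attack (SCA) as a constant divided by the mutual information I between one trace and the targeted value [DFS15]. One half of this rule is a theorem: de Chérisey *et al.* showed that about n_k/I traces are necessary to recover n_k key bits [dCGRP19]. The other half, that a comparable number suffices, is what turns a measured leakage into an attack.

**Perceived information.** In deep-learning based SCA, the attacker has a trained model rather than the true distribution. Its perceived information (PI) [RSV+11] is the label entropy minus the validation loss. Ito, Ueno, and Homma observed that PI depends on the softmax temperature, although the attack does not, and defined EPI by optimizing the temperature [IUH22]. They conjectured that the bound of de Chérisey *et al.* remains valid with EPI in place of I. They also expected positive EPI to be sufficient for success, and found experimentally that the number of traces is roughly proportional to 1/EPI.

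Their subsequent paper [IUH25] proves a necessary condition in terms of the latent perceived information (LPI), the mutual information carried by the network's features, and uses it to examine when the conjecture is valid. To our knowledge, no matching sufficient condition on AES has been proved for arbitrary leakages, whether in terms of I, LPI, or EPI.

**Other related work.** Accurate SR formulas are available once a leakage model, or the means and covariances of all key scores, are given [Riv08, FLD12, GHR15]. S-box autocorrelation has been linked to SCA for specific leakage models [CCG+21], and bijective targets are known to be special [WOS14]. In information theory, EPI is the generalized mutual information, the rate that a mismatched decoder attains with an i.i.d. random code [SGSM20]. That theory does not apply directly, because a cipher is a fixed, structured code.

### 1.2 Our contribution

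We show that the relation between loss and SR is governed by the Markov kernel that takes the label under one key to the label under another. If every such kernel has a spectral gap, we call the selection function *mixing*. Two usual AES targets are mixing (Lemma 1). Our results are as follows.

1. For a mixing selection function, Θ(1/I) traces are necessary and sufficient for every leakage. The worst-case error exponent per bit of information is a log-Sobolev constant, up to a factor of two (Theorem 1).
2. For a mixing selection function, every model can be converted by linear regression into one that succeeds with O(1/EPI) traces, for every leakage (Theorem 2). This is our main result. Without mixing, no such bound exists.
3. In the high-noise limit, under a moment condition and for SR above 1/2, the conjecture of [IUH22] holds on both AES targets. It is tight within a small factor for models whose last layer is optimal (Theorem 3).
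4. For an XOR of n S-box outputs with n → ∞, and any fixed leakage and model, the attack fails below n_k/EPI traces. It succeeds above that number if the last layer is optimal (Theorem 4).

**Table 1:** Number of traces times information in bits, for SR = 0.9. The last two rows are limits under Definition 3.

| Attack | Metric | Bound | Transition (8 bits) | MixColumns (32 bits) |
|---|---|---|---|---|
| Any attack [dCGRP19] | I | necessary | 6.7 | 28.3 |
| Maximum likelihood | I | sufficient | 73 | 226 |
| Any model, converted | EPI | sufficient | 381 | 930 |
| Any model, high noise | EPI | necessary | 9.3 | 30.4 |
| Optimal last layer, high noise | EPI | sufficient | 18.7 | 72 |

### 1.3 Paper organization

Section 2 fixes the notation. Section 3 introduces mixing and treats mutual information. Section 4 presents the conversion. Section 5 studies the unconverted attack, and Section 6 concludes.

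## 2 Preliminaries

### 2.1 Notation

We write log and ln for the binary and natural logarithms, H₂ for the binary entropy, and Φ for the standard normal distribution function. The key K is uniform on $\mathcal K=\{0,1\}^{n_k}$. The known inputs $T_j$ are independent and uniform. The labels are $Z_j=g(K,T_j)\in\mathcal Z$, where $Q=|\mathcal Z|\ge4$ and $g(k,T)$ is uniform for each k.

Each trace $X_j$ is drawn independently from a channel $p(x\mid Z_j)$, which we call the *leakage*. The channel is arbitrary and may include masking. We put $I=I(Z;X)$. The expectation $\mathbb E$ uses the true joint law, and $\mathbb E_0$ uses the product of the marginals of Z and X.

For functions on $\mathcal Z$, avg is the uniform average, $\langle f,f'\rangle=\operatorname{avg}ff'$, and $\|f\|^2=\langle f,f\rangle$. We also use
$$\operatorname{Var}f=\|f-\operatorname{avg}f\|^2,\qquad \operatorname{Ent}f=\operatorname{avg}(f\log f)-(\operatorname{avg}f)\log\operatorname{avg}f.$$
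On a function of (z, x), these operations and all matrices act on z with x fixed.

### 2.2 Attacks and evaluation metrics

A *model* is a positive conditional distribution $r(z\mid x)$ with $\mathbb E\max_z|\ln r(z\mid X)|<\infty$. Its centered logits are $f=\ln r-\operatorname{avg}\ln r$. The attack with r gives key k the score $\sum_{j\le m}\ln r(g(k,T_j)\mid X_j)$. We denote by $\mathrm{SR}_m(r)$ the probability that the correct key has the strictly highest score.

With $r_\beta\propto r^\beta$, PI and EPI are
$$J(r)=\mathbb E\log\bigl(Q\,r(Z\mid X)\bigr),\qquad J^*(r)=\sup_{\beta>0}J(r_\beta)\in[0,I].$$
The function $\beta\mapsto J(r_\beta)$ is concave. It vanishes at 0, where its slope is $\mathbb Ef(Z,X)/\ln2$.

Let $\xi(s)=n_k-(1-s)\log(2^{n_k}-1)-H_2(s)$. Every attack satisfies
$$\xi(\mathrm{SR}_m)\le mI \tag{1}$$
by Fano's inequality [dCGRP19]. The SR–EPI conjecture [IUH22, Conjecture 1] asserts that $\xi(\mathrm{SR}_m(r))\le mJ^*(r)$.

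**Definition 1.** A model is *last-layer optimal* if $J(\operatorname{softmax}(Wf))\le J(r)$ for every Q × Q matrix W.

This holds whenever the final linear layer of a network minimizes the cross-entropy for the given features, however poor those features are. It implies $J=J^*$. Differentiating at the identity matrix gives, for every W,
$$\mathbb E(Wf)(Z,X)=\mathbb E\langle Qr,Wf\rangle. \tag{2}$$

### 2.3 AES targets

Let S be the AES S-box, and let F be S or S⁻¹. We consider
$$g_{\rm in}=S(k\oplus t),\qquad g_{\rm tr}=F(k\oplus t_1)\oplus t_0,\qquad g_{\rm mc}=\bigoplus_{i=1}^4c_i\,S(k_i\oplus t_i),$$
where $(c_i)$ is a row of the MixColumns matrix.

The first is the usual software target. The second is the last-round register transition of round-based hardware, at the twelve byte positions moved by ShiftRows. It also covers the XOR of two S-box outputs when one key byte is known. The third is a MixColumns output byte, with $n_k=32$.

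## 3 Mixing of the selection function

### 3.1 Limits of EPI

Three simple examples show what a positive result has to overcome.

**Example 1 (no attack exists).** On $g_{\rm in}$, let X be the first bit of $S^{-1}(Z)$. Then I = 1, but no attack has SR above $2^{-7}$.

**Example 2 (positive EPI, zero SR).** On $g_{\rm tr}$, let X = Z. Fix $d\neq0$, and let D be the set of the 127 values of $F(y)\oplus F(y\oplus d)$. Take the logits $\mathbb 1\{z=x\}+2\cdot\mathbb 1\{z\oplus x\in D\}$. Then $\mathbb Ef(Z,X)=1/256$, so $J^*>0$. Yet the key $K\oplus d$ beats K on every trace. Such a wrong key is called a *ghost peak* [BCO04].

**Example 3 (zero EPI, high SR).** On $g_{\rm tr}$, let X reveal Z together with a flag that is set with probability ε. Take the logits $\mathbb 1\{z=Z\}$ without the flag and $-\varepsilon^{-1}\mathbb 1\{z=Z\}$ with it. Then $\mathbb Ef(Z,X)<0$, so $J^*=0$, while $\mathrm{SR}_1=1-\varepsilon$. The conjecture therefore needs some restriction.

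### 3.2 Label kernels

**Definition 2.** For keys k and k′, the *label kernel* is the doubly stochastic matrix
$$A_{k,k'}(z,z')=\Pr\bigl(g(k',T)=z'\mid g(k,T)=z\bigr).$$
We say that g has *parameters* (λ, Λ, R), with λ ≥ 0, if every $A=A_{k,k'}$ with $k\ne k'$ satisfies
$$\langle h,Ah\rangle\le\lambda\|h\|^2\ \text{ when }\operatorname{avg}h=0,\qquad QA(z,z')\le\Lambda,\qquad \|QA(z,\cdot)-1\|\le R$$
for all z and z′. We call g *mixing* if λ < 1 is possible.

If k is the correct key and $Z'=g(k',T)$, then Z′ and X are independent given Z. Hence, for any φ,
$$\mathbb E\varphi(Z',X)=\mathbb E(A\varphi)(Z,X). \tag{3}$$

The autocorrelation estimate in the next proof is known [CHZ07]; see also [CKL+19].

**Lemma 1.** *Both $g_{\rm tr}$ and $g_{\rm mc}$ have parameters $(1/8,\,5,\,\sqrt{33/32})$. Moreover, $|\langle h,Ah\rangle|\le\|h\|^2/8$ when avg h = 0.*

*Proof.* For $d\ne0$, let $W_d(a,b)=2^{-8}\sum_y(-1)^{a\cdot F(y)+b\cdot F(y\oplus d)}$. This is a permutation matrix written in the Walsh basis. It is therefore orthogonal, and so is its restriction to $a,b\ne0$.

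We first show that $|W_d(a,b)|\le1/8$ for $a,b\ne0$. Put $e(y)=(-1)^{\operatorname{Tr}y}$ on $\mathbb F_{256}$. Since F is affine equivalent to inversion, $\pm256W_d(a,b)$ equals $\sum_ye(a'/y+b'/(y+1))$ for some $a',b'\ne0$, where 1/0 = 0. Substituting $v=1+1/y$ for $y\notin\{0,1\}$ turns this sum into
$$e(a')e(b')\,\mathrm{Kl}-1+e(a')+e(b'),\qquad \mathrm{Kl}=\sum_{v\ne0}e(a'v+b'/v).$$
The Kloosterman sum satisfies $|\mathrm{Kl}|\le32$ and $\mathrm{Kl}\equiv3\pmod4$ [LW90], so it lies in [−29, 31]. The displayed value is Kl + 1, Kl − 3, or −Kl − 1. Its absolute value is at most 32.

Suppose that some summand of g is the same under both keys, as is always the case for $g_{\rm tr}$. Then $Z'=Z\oplus E$ with E independent of Z. Here E is a nonempty sum of independent differences $F(y)\oplus F(y\oplus d)$, each mapped by a linear bijection. The nontrivial eigenvalues of A are products of diagonal entries of the $W_d$, so they lie in [−1/8, 1/8].

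A single difference takes one value with probability 4/256 and 126 values with probability 2/256 [Nyb93]. This gives Λ = 4 and $R^2=520/256-1=33/32$. Further convolutions increase neither quantity.

In the remaining case, all four key bytes of $g_{\rm mc}$ differ. The Walsh matrix $\hat A$ of A is then the entrywise product of four matrices $W_d$ with reindexed rows and columns. Bound two factors by 1/8 and apply Cauchy–Schwarz to the other two. Each row and column of $|\hat A|$ with a nonzero index then sums to at most 1/64. Thus A has norm at most 1/64 on functions of mean zero. Finally,
$$QA(z,z')-1=\sum_{a,b\ne0}\hat A(a,b)(-1)^{a\cdot z+b\cdot z'}$$
gives $\Lambda\le1+255/64<5$ and $R^2\le255/64^2$. □

### 3.3 Relation between mutual information and SR

Define the log-Sobolev constant of the selection function by
$$\alpha(g)=\min_{k\ne k'}\ \inf_{h}\frac{\|h\|^2-\langle h,A_{k,k'}h\rangle}{\operatorname{Ent}h^2},$$
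where h ranges over the nonnegative nonconstant functions on $\mathcal Z$.

**Theorem 1.**

*(a) For every leakage, the maximum-likelihood attack fails with probability at most $(|\mathcal K|-1)e^{-\alpha(g)mI}$.*

*(b) For each $\alpha'>\alpha(g)$, there is a leakage with I > 0 on which every attack fails with probability at least $e^{-2\alpha'mI}/(2|\mathcal K|)$, for all m.*

*(c) We have $\alpha(g)\ge(1-\lambda)(1-2/Q)/\log(Q-1)$. For $g_{\rm tr}$ and $g_{\rm mc}$, this exceeds 1/9.21.*

*Proof.* (a) Put $w=Qp(z\mid x)$. By (3),
$$\mathbb E\sqrt{w(Z',X)/w(Z,X)}=\mathbb E\langle\sqrt w,A\sqrt w\rangle\le1-\alpha(g)\,\mathbb E\operatorname{Ent}w=1-\alpha(g)I.$$
By Markov's inequality, the m-th power of this bounds the probability that a given wrong key ties or wins. Sum over the wrong keys.

(b) Choose k, k′, and h with $\|h\|=1$ and ratio below α′. Let X = 1 with probability $\varepsilon h(Z)^2$, and let X = 0 otherwise. Then $I=\varepsilon\operatorname{Ent}h^2+O(\varepsilon^2)$. The laws of (T, X) under the two keys have Bhattacharyya coefficient
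$$B=1-\varepsilon\bigl(1-\langle h,Ah\rangle\bigr)+O(\varepsilon^2),$$
so $B\ge e^{-\alpha'I}$ for small ε. The error probabilities under the two keys sum to at least $B^{2m}/2$.

(c) The numerator defining α(g) is at least $(1-\lambda)\operatorname{Var}h$. By [DS96, Theorem A.1], $\operatorname{Ent}h^2\le\frac{\log(Q-1)}{1-2/Q}\operatorname{Var}h$. □

Together with (1), this gives the first two rows of Table 1. We may also regard the output of a feature extractor as the trace. The same rows then describe the best attack on those features, with LPI in place of I.

## 4 Proposed conversion

### 4.1 Basic concept

Theorem 1 uses a true posterior, which is exactly what the attacker lacks. We now use only the model and the first two moments of a bounded feature derived from it.

The idea is to fit the score by least squares in a linear space that is closed under every label kernel. The normal equations then express the mean score of any wrong key as an inner product, which mixing controls. The objective resembles relative density-ratio estimation [YSK+13]. The use of a projection to make a mismatched decoder reliable appears in [AZ10].

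Let g have parameters (λ, Λ, R) with λ < 1. Choose $\theta\in(\lambda,1)$ and
$$b\ge\max\Bigl\{3,\ \Lambda,\ \frac{R^2}{4\theta(\theta-\lambda)}\Bigr\},\qquad L=\max\{b,\ln Q\},\qquad c=\frac1{2L}.$$
For the two AES targets, we take θ = 0.3 and b = 5, so that L = ln 256. Given r and a temperature β, the conversion has three steps.

**Step 1 (compression).** Put $w=Qr_\beta$, and define the bounded feature
$$h(z,x)=\min\Bigl\{1,\ \bigl(\sqrt{1+2bc\,(w(z,x)-1)}-1\bigr)/b\Bigr\}.$$

**Step 2 (regression).** Let $\mathcal L=\{Ch: C\in\mathbb R^{Q\times Q}\}$, and let $\varphi\in\mathcal L$ maximize
$$\mathcal F(\varphi)=\mathbb E\varphi-\mathbb E_0\varphi-\tfrac12\bigl(\mathbb E\varphi^2+b\,\mathbb E_0\varphi^2\bigr).$$
A maximizer exists because $\mathcal L$ is finite-dimensional and the true law is absolutely continuous with respect to the product law. Write $\mathbf h=(h(y,X))_{y\in\mathcal Z}$. Row z of the optimal C solves
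$$\bigl(\mathbb E[\mathbf h\mathbf h^\top\mid Z=z]+b\,\mathbb E[\mathbf h\mathbf h^\top]\bigr)C_z=\mathbb E[\mathbf h\mid Z=z]-\mathbb E\mathbf h.$$

**Step 3 (soft clipping).** Let $\psi(y)=\operatorname{sgn}(y)\ln(1+|y|+y^2/2)$ be Catoni's function [Cat12]. It satisfies $e^{\pm\psi(y)}\le1\pm y+y^2/2$. The converted model is
$$\tilde r(z\mid x)\propto\exp\psi\bigl((1-\theta)\varphi(z,x)\bigr).$$

### 4.2 Relation between attack success and EPI

We first show that Step 1 preserves a fixed fraction of the PI.

**Lemma 2.** *For every leakage, $\mathcal F(h)\ge c\ln2\cdot J(r_\beta)$.*

*Proof.* We prove the pointwise inequalities
$$h-h^2/2\ge c\ln w,\qquad h+bh^2/2\le c(w-1). \tag{4}$$
Take $\mathbb E$ of the first and $\mathbb E_0$ of the second. The lemma then follows from $\mathbb E_0w=1$.

If h = 1, the first inequality follows from $w\le Q$, and the second follows from the definition of h. Otherwise $h\ge-1/b$ and $w=w(h):=1+(h+bh^2/2)/c$, so the second is an equality.

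Put $D(h)=h-h^2/2-c\ln w(h)$. Then D(0) = 0 and
$$w(h)D'(h)=h\,\bigl[(1-h)(1+bh/2)/c-(1+b)\bigr].$$
The bracket is concave in h. It is nonnegative at −1/b and at 0, because $1/c\ge2b$. Thus D is nonincreasing for h ≤ 0, and on [0, 1] it is at least min{D(0), D(1)}. Finally, $w(1)=1+(2+b)L\le(1+L)^2\le e^L$ since L ≥ 3. Hence $D(1)\ge0$. □

Next, we show that Step 2 suppresses all ghost peaks simultaneously. For $\varphi'\in\mathcal L$, write $\mu(\varphi')=\mathbb E\varphi'-\mathbb E_0\varphi'$. For the maximizer φ, put
$$\nu=\mathbb E_0\varphi,\qquad\mu=\mu(\varphi),\qquad v_1^2=\mathbb E\varphi^2,\qquad v_0^2=\mathbb E_0\varphi^2.$$

**Lemma 3.** *We have $\mu=v_1^2+bv_0^2=2\mathcal F(\varphi)$. The label Z′ of any wrong key satisfies*
$$\mathbb E\varphi(Z',X)\le\nu+\theta\mu,\qquad\mathbb E\varphi(Z',X)^2\le bv_0^2.$$

*Proof.* The normal equations state that, for all $\varphi'\in\mathcal L$,
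$$\mu(\varphi')=\mathbb E\varphi\varphi'+b\,\mathbb E_0\varphi\varphi'. \tag{5}$$
Taking φ′ = φ gives the first claim.

Now take $\varphi'=A\varphi-\operatorname{avg}\varphi$, which belongs to $\mathcal L$. We have $\mathbb E_0\varphi'=0$, so (3) gives $\mu(\varphi')=\mathbb E\varphi(Z',X)-\nu$.

We bound the two terms of (5) separately. Pointwise,
$$|\varphi'(z,x)|=\bigl|\langle QA(z,\cdot)-1,\varphi(\cdot,x)\rangle\bigr|\le R\,\|\varphi(\cdot,x)\|.$$
Therefore $\mathbb E\varphi\varphi'\le Rv_1v_0$. With $\varphi^\circ=\varphi-\operatorname{avg}\varphi$, we also have $\mathbb E_0\varphi\varphi'=\mathbb E\langle\varphi^\circ,A\varphi^\circ\rangle\le\lambda v_0^2$. By the choice of b,
$$\mu(\varphi')\le Rv_1v_0+b\lambda v_0^2\le\theta v_1^2+\Bigl(\frac{R^2}{4\theta}+b\lambda\Bigr)v_0^2\le\theta\mu.$$
The second-moment bound follows from (3) and $QA\le\Lambda\le b$. □

**Theorem 2.** *Let g be mixing. For every leakage, model r, temperature β, and m,*
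$$1-\mathrm{SR}_m(\tilde r)\le2^{1+n_k/2}\exp\Bigl(-\frac{(1-\theta)^2\ln2}{4L}\,m\,J(r_\beta)\Bigr).$$
*On $g_{\rm tr}$ and $g_{\rm mc}$, any β with $J(r_\beta)\ge0.99\,J^*(r)$ gives*
$$1-\mathrm{SR}_m(\tilde r)\le2^{1+n_k/2}\,e^{-mJ^*(r)/66}.$$

*Proof.* Put τ = 1 − θ and $s=\psi(\tau\varphi)$. The attack ranks the keys by their sums of s. By Lemma 3,
$$\ln\mathbb Ee^{-s(Z,X)}\le a_0:=-\tau(\nu+\mu)+\tau^2v_1^2/2,$$
$$\ln\mathbb Ee^{s(Z',X)}\le a_1:=\tau(\nu+\theta\mu)+\tau^2bv_0^2/2.$$
Moreover, $a_0+a_1=-\tau^2\mu/2=-\tau^2\mathcal F(\varphi)$.

Fix a threshold y. The attack succeeds if the correct score exceeds y and every wrong score is below y. Its failure probability is therefore at most $e^{y+ma_0}+2^{n_k}e^{-y+ma_1}$. Minimizing over y gives $2^{1+n_k/2}e^{-m\tau^2\mathcal F(\varphi)/2}$.

Now apply $\mathcal F(\varphi)\ge\mathcal F(h)$ and Lemma 2. For AES, the coefficient of $mJ(r_\beta)$ is 0.49/32, and $0.99\cdot0.49/32>1/66$. □

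**Corollary 1.** *The following are equivalent.*

*(i) The selection function is mixing.*

*(ii) For each δ > 0, there is a constant C with the following property. For every leakage and every model with $J^*>0$, some attack on the model's outputs has SR at least 1 − δ whenever $m\ge C/J^*$.*

*Proof.* Theorem 2 shows that (i) implies (ii). If g is not mixing, some kernel A and some nonconstant h satisfy $\langle h,Ah\rangle=\|h\|^2$. This means that $h(Z)=h(Z')$ almost surely. The leakage X = h(Z) admits a model with $J^*>0$, but it cannot distinguish the two keys. Thus (ii) fails for $\delta<1/|\mathcal K|$. □

## 5 The SR–EPI inequality for the unconverted attack

### 5.1 High-noise regime

We consider a sequence of leakages and models, with the index suppressed. Suppose that $\sigma^2=\mathbb E\|f\|^2\in(0,\infty)$, and put $u=f/\sigma$.

**Definition 3.** The sequence is *high-noise* if $I\to0$ and the variables $\|u(\cdot,X)\|^2$ are uniformly integrable.

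A uniform bound on $\mathbb E\|u\|^4$ suffices for the second condition. The models need not approximate the true posterior.

Fix the correct key $k^*$, and put
$$\epsilon=\mathbb Eu(Z,X),\qquad Y_k=u(g(k,T),X),\qquad \Gamma(k,k')=\mathbb E\langle u,A_{k,k'}u\rangle.$$

**Lemma 4.** *Along a high-noise sequence, the following hold.*

*(a) $\mathbb EY_k\to0$ and $\operatorname{Cov}(Y_k,Y_{k'})-\Gamma(k,k')\to0$.*

*(b) $J^*\ln2=(1+o(1))\max(\epsilon,0)^2/2$.*

*(c) For last-layer optimal models, $\epsilon>0$ and $\mathbb EY_k=\epsilon\,(\Gamma(k^*,k)+o(1))$.*

*Proof.* (a) If T and X were independent, the means would be 0 and the covariances would be Γ. By Pinsker's inequality, the true law of (T, X) is within o(1) of the product law in total variation. The claim follows from $Y_k^2\le Q\|u\|^2$ and uniform integrability.

(b) The PI of softmax(βu), in nats, is $\beta\epsilon-\kappa(\beta)$, where $\kappa(\beta)=\mathbb E\ln\operatorname{avg}e^{\beta u}$. The integrand lies between 0 and $Q\beta^2\|u\|^2/2$ by Hoeffding's lemma. It equals $\beta^2\|u\|^2/2+O(\beta^3)$ on bounded sets of $\|u\|$. Thus $\kappa(\beta)=(1+o(1))\beta^2/2$ as β → 0, uniformly along the sequence.

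If ϵ ≤ 0, then $J^*=0$. Otherwise ϵ → 0 by (a). Concavity then shows that the maximizer is $(1+o(1))\epsilon$ and that the maximum is $(1+o(1))\epsilon^2/2$.

(c) Here the maximizer is σ > 0, so ϵ > 0 and $\sigma=(1+o(1))\epsilon$. By (2) and (3), $\mathbb EY_k=\mathbb E\langle Qr-1,A_{k^*,k}u\rangle$. We have $Qr-1=O(\sigma\|u\|)$ everywhere, and $Qr-1=\sigma u+O(\sigma^2)$ on bounded sets of $\|u\|$. Uniform integrability completes the proof. □

**Theorem 3.** *Consider a high-noise sequence on $g_{\rm tr}$ or $g_{\rm mc}$. Put a = 2.28 for $g_{\rm tr}$ and a = 5.18 for $g_{\rm mc}$.*

*(a) Let m vary along the sequence. If $\liminf\mathrm{SR}_m(r)\ge s$ for some $s\in(1/2,1)$, then*
$$\liminf mJ^*(r)\ \ge\ \frac{\bigl(a+1.03\,\Phi^{-1}(s)\bigr)^2}{2\ln2}\ \ge\ \xi(s).$$

*(b) If the models are last-layer optimal and $m=\lceil C/J^*\rceil$ for a constant C > 0, then*
$$\limsup\,\bigl(1-\mathrm{SR}_m(r)\bigr)\le(|\mathcal K|-1)\,\Phi\bigl(-\sqrt{7C\ln2/8}\bigr).$$

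*Proof.* In both parts $m\to\infty$: by (1) in part (a), and by $J^*\le I$ in part (b). We may pass to a subsequence on which Γ converges.

By Lemma 4(a) and Lindeberg's theorem, the centered score vector, divided by $\sigma\sqrt m$, converges to a Gaussian vector G. Its coordinates have unit variance, and Lemma 1 puts their correlations in [−1/8, 1/8]. Write $\nu_k=\sqrt m\,\mathbb EY_k$ and $\gamma=\nu_{k^*}=\sqrt m\,\epsilon$. The differences $G_k-G_{k^*}$ have a continuous joint distribution function. Hence the success probability for $k^*$ is
$$\Pr\bigl(G_k-G_{k^*}<\gamma-\nu_k\ \text{ for all }k\ne k^*\bigr)+o(1). \tag{6}$$

(b) Lemma 4 gives $\gamma^2\to2C\ln2$ and $\nu_k=\gamma\Gamma(k^*,k)+o(1)$. In the limit, key k wins with probability
$$\Phi\bigl(-\gamma\sqrt{(1-\Gamma(k^*,k))/2}\bigr)\le\Phi\bigl(-\gamma\sqrt7/4\bigr).$$
Sum over the wrong keys.

(a) After passing to a further subsequence, some fixed $k^*$ has success probability at least s − o(1). Since s > 1/2, all thresholds $\gamma-\nu_k$ in (6) are eventually positive. For each t, the map $k\mapsto g(k,t)$ takes all values equally often, so $\sum_k\nu_k=0$. With $N=|\mathcal K|-1$, the thresholds therefore have average $\gamma(N+1)/N$.

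Each difference $G_k-G_{k^*}$ has variance 2x for some $x\in[7/8,9/8]$. Two differences with variances 2x and 2y have correlation at most
$$\frac{x+y-7/8}{2\sqrt{xy}}\le\rho:=\frac{11}{18},$$
because the left side increases in both variables.

Normalize the differences and apply Slepian's inequality [Sle62], which says that increasing the correlations increases the probability in (6). This replaces the differences by $\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\zeta_k$, with independent standard normal variables ζ and $\zeta_k$. Condition on ζ and use the log-concavity of Φ to replace the thresholds by their average. We obtain
$$s-o(1)\le\mathbb E\,\Phi\Bigl(\frac{\bar t-\sqrt\rho\,\zeta}{\sqrt{1-\rho}}\Bigr)^{N},\qquad\bar t=\frac2{\sqrt7}\cdot\frac{N+1}N\,\gamma.$$

By Ehrhard's inequality [Ehr83], the function $x\mapsto\Phi^{-1}(\Phi(x)^N)$ is concave. Let $x_0$ be its zero. Its tangent there gives $\Phi(x)^N\le\Phi(q(x-x_0))$ for some q > 0. Hence
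$$s-o(1)\le\Phi\Bigl(\frac{\bar t-\sqrt{1-\rho}\,x_0}{\sqrt{\rho+(1-\rho)/q^2}}\Bigr).$$
Put $z=\Phi^{-1}(s)>0$. It follows that $\bar t\ge\sqrt{1-\rho}\,x_0+\sqrt\rho\,z-o(1)$.

From $\Phi(x_0)=2^{-1/N}$, we get $x_0>2.775$ for N = 255 and $x_0>6.28$ for $N=2^{32}-1$. Thus $\gamma\ge a+1.03z-o(1)$, and Lemma 4(b) gives the first inequality.

For the second inequality, $H_2(s)\ge2(1-s)$ gives $\xi(s)\le(n_k+2)s-1.997$. The tangent to Φ at 0.8 gives $s\le0.557+0.29z$.

- For $n_k=8$, we have $\xi(s)\le3.58+2.9z$, whereas the middle expression is at least $3.74+3.38z$.
- For $n_k=32$, we have $\xi(s)\le16.95+9.86z$, whereas the middle expression is at least $19.35+7.69z+0.76z^2$. The difference of these polynomials has negative discriminant. □

Setting s = 0.9 gives the last two rows of Table 1. Within this regime, they prove the approximate proportionality between the number of traces and 1/EPI for last-layer optimal models.

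**Example 4 (high noise alone is not enough).** On $g_{\rm in}$, put $U=S^{-1}(Z)$, and let $X_i=(-1)^{U_i}+\omega\zeta_i$ for i = 1, …, 8, with independent standard normal noise $\zeta_i$. Use the logits $\sum_ib_ix_i(-1)^{S^{-1}(z)_i}$, where $b_1=1$ and $b_i=0.01$ for i > 1.

The attack decides each bit separately. With $m=\lceil5\omega^2\rceil$ and $\omega\to\infty$, its SR tends to $\Phi(\sqrt5)^8>0.9$. However, Lemma 4(b) gives
$$mJ^*\to\frac5{2\ln2}\cdot\frac{(\sum b_i)^2}{\sum b_i^2}<4.2<\xi(0.9).$$

### 5.2 Exact threshold for wide targets

Consider the following idealized extension of $g_{\rm tr}$, with $n_k=8n$:
$$g_n(k,t)=t_0\oplus\bigoplus_{i=1}^nS(k_i\oplus t_i).$$

**Theorem 4.** *Fix a leakage, a model r, and C > 0. Attack $g_n$ with $m=\lceil Cn_k\rceil$ traces, and let $n\to\infty$.*

*(a) If $CJ^*(r)<1$, then $\mathrm{SR}_m(r)\to0$.*

*(b) If $CJ^*(r)>1$ and r is last-layer optimal, then $\mathrm{SR}_m(r)\to1$.*

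The proof is in Appendix A. It adapts the classical random-coding argument for generalized mutual information [SGSM20] to this explicit code. Equation (2) handles the keys close to the correct one, whose labels are far from independent of the correct labels.

## 6 Conclusion

The selection function decides whether a validation loss can guarantee key recovery. Without mixing, no trace bound in terms of I or EPI holds for all leakages. With mixing, Θ(1/I) traces are necessary and sufficient, and every model with positive EPI yields an attack with O(1/EPI) traces. On the AES register transition and MixColumns output, the constants are explicit. On those targets, the SR–EPI conjecture holds along high-noise sequences for SR above 1/2.

All results assume that the trace depends on the key and input only through the targeted value. Like EPI, the conversion is defined through population averages, and we have not bounded the number of profiling traces needed to estimate them. We report no experiments and have not optimized the constants in Theorem 2.

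## Appendix A: Proof of Theorem 4

Fix the correct key $k^*$, and put $E_k=g_n(k,T)\oplus Z$. Because of $t_0$, the family $(E_k)$ is independent of (Z, X). The first case in the proof of Lemma 1 gives λ = 1/8. It also shows that, when k differs from $k^*$ in d bytes, the nontrivial Walsh coefficients of $E_k$ have absolute value at most $8^{-d}$.

For $0<\delta<1/2$, at most $V=2^{n(H_2(\delta)+8\delta)}$ keys lie within byte distance δn of a given key.

**Proof of (b).** Put $w=Qr$ and $\ell=\ln w$. Equations (2) and (3), together with $\ln y\ge2(1-y^{-1/2})$, give for every wrong key
$$\mathbb E\ell(Z,X)-\mathbb E\ell(Z',X)=\mathbb E\langle w,\ell-A\ell\rangle\ge2\,\mathbb E\bigl(1-\langle\sqrt w,A\sqrt w\rangle\bigr)\ge\Delta,$$
where $\Delta=\frac74\mathbb E\operatorname{Var}\sqrt w$. This is positive because $J=J^*>0$.

Choose η > 0 with $C(J-\eta)>1$ and $\eta\ln2\le\Delta/2$, and put $y=m(J-\eta)\ln2$. By the law of large numbers, the correct key's sum of ℓ exceeds y with probability tending to one.

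For a key at distance at least δn, we have $\mathbb Ew(Z',X)\le1+255\cdot8^{-\delta n}$. By Markov's inequality, the probability that any such key reaches y is at most $(1+o(1))2^{n_k}e^{-y}$, which tends to zero.

For the closer keys, note that $\ell(Z',X)\le\ln Q$ and that $|\ell(Z',X)|$ is bounded by the integrable variable $\max_z|\ell(z,X)|$. Dominated convergence therefore gives τ > 0, independent of the key, n, and δ, such that
$$\ln\mathbb Ee^{\tau\ell(Z',X)}\le\tau\bigl(\mathbb E\ell(Z',X)+\Delta/4\bigr).$$
The probability that any close wrong key reaches y is then at most $Ve^{-m\tau\Delta/4}$. This tends to zero when δ is small enough. □

**Proof of (a).** Choose η > 0 with $C(J^*+\eta)<1$. Condition on the pairs $(Z_j,X_j)$. Let π be the probability that independent uniform labels $U_j$ score at least as high as the correct labels. We claim that, with probability tending to one,
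$$\pi\ge\tfrac12\,2^{-m(J^*+\eta)}. \tag{7}$$

Suppose first that Z almost surely maximizes $f(\cdot,X)$, and let M(X) be the number of maximizers. Letting $\beta\to\infty$ gives $J^*\ge\mathbb E\log(Q/M(X))$. Since $\pi\ge\prod_j(M(X_j)/Q)$, the law of large numbers gives (7).

Otherwise, $J(r_\beta)$ has a maximizer $\beta^*\in[0,\infty)$. Draw U from $r_\beta(\cdot\mid X)$, with β slightly larger than $\beta^*$. The first-order condition at $\beta^*$, strict concavity, and continuity give
$$\mathbb Ef(U,X)>\mathbb Ef(Z,X),\qquad\mathbb E\log\bigl(Qr_\beta(U\mid X)\bigr)<J^*+\eta.$$
With probability tending to one, labels drawn in this way outscore the correct ones and have likelihood ratio at most $2^{m(J^*+\eta)}$ against uniform labels. A change of measure proves (7).

Next, choose greedily a set of at least $2^{n_k}/V$ keys that contains $k^*$ and has minimum distance at least δn. Let $\mathcal C$ be this set without $k^*$. For distinct $k,k'\in\mathcal C$, we bound the Walsh coefficient of $(E_k,E_{k'})$ at $(a,b)\ne(0,0)$. It is a product over the n bytes.

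If a = 0 or b = 0, at least δn factors have absolute value at most 1/8. Otherwise, consider the at least δn bytes where $k_i\ne k'_i$. If one of these two values equals $k_i^*$, the factor is again at most 1/8 in absolute value.

If neither does, the factor is the average of $(-1)^{\operatorname{Tr}}$ applied to a rational function with two or three simple poles. The Weil bound [MM91] bounds the sum away from j simple poles by $(2j-2)\sqrt{256}+1$. Allowing for three exceptional points, the factor has absolute value at most 68/256 < 1/2.

Consequently, $(E_k,E_{k'})$ has density within $1\pm Q^22^{-\delta n}$ of the uniform density. Over m = O(n) traces, the density ratio is 1 + o(1), uniformly.

Let N count the keys in $\mathcal C$ that score at least as high as $k^*$. Conditionally on the pairs $(Z_j,X_j)$,
$$\mathbb EN=(1+o(1))|\mathcal C|\pi,\qquad\mathbb EN(N-1)\le(1+o(1))(|\mathcal C|\pi)^2.$$
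For small δ, inequality (7) gives $|\mathcal C|\pi\to\infty$ in probability. Hence $\Pr(N\ge1)\ge(\mathbb EN)^2/\mathbb EN^2\to1$, and the attack fails with probability tending to one. □
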